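# When Diagnoses Determine the Distribution: Rigidity in Similarity Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the posterior probabilities of the hypotheses, given every subset of the findings, determine the joint distribution. We call such a distribution rigid, and show that rigidity is exactly what forces the two notions of relevance behind similarity networks to agree. With $m$ hypotheses and $q$-valued findings, a local network is never rigid, however large it is, if each finding has at most $q/(em)-1$ findings in its Markov blanket. In contrast, a connected network of findings, all children of the hypothesis, is almost always rigid once a single finding has $q/(m-1)$ or more findings as parents. For complete networks we find the exact dimension of the ambiguity, for all domain sizes and every hereditary family of missing-value patterns.

## 1 INTRODUCTION

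A similarity network (Heckerman, 1991) describes a diagnostic problem by several small Bayesian networks, each devoted to a few hypotheses. Geiger and Heckerman (1993a) drew two distinctions about this representation. A network is of type 1 or type 2, according to the notion of relevance by which findings are left out. It is diagnostically complete if it determines all posterior probabilities of the hypotheses, and inferentially complete if it determines the joint distribution. They showed that the two types coincide for strictly positive binary distributions and for regular Gaussian distributions (Geiger and Heckerman, 1993b).

In this paper, we ask when diagnostic completeness implies inferential completeness. This question also decides when the two types must coincide, for findings with any number of values. Counting equations suggests that the implication holds once there are enough findings. We prove that the count is badly misleading for sparse networks, and that the implication first becomes possible when Markov blankets reach a size of order $q/m$. For complete networks we give an exact answer.

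The recovery of a distribution from its conditionals has been studied mainly when several variables are predicted in turn (Arnold et al., 2001; Majid et al., 2025), or within a parametric model (Liu et al., 2022). Here only one variable is predicted, and the competing distributions are unrestricted. Khosravi et al. (2019) use the fact that a classifier for complete inputs leaves the distribution of its inputs free. We measure how much of this freedom survives when answers for incomplete inputs are also prescribed. Our tools come from the local lemma for subspaces and from the rigidity theory of frameworks, and we credit them where they are used.

The reader should know the basic properties of Bayesian networks. All distributions in this paper are strictly positive, and all variables have finitely many values.

## 2 DEFINITION OF RIGIDITY

Let $h$ be a variable whose values $1,\dots,m$ are the hypotheses, with $m\ge2$. Let $u_i$, for $i\in N=\{1,\dots,n\}$, be the *findings*. Finding $u_i$ has values $1,\dots,q_i$, with $q_i\ge2$. We write $q_I=\prod_{i\in I}q_i$.

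An *observation* $o$ assigns to each finding either a value or the symbol $*$, meaning unobserved. The set of its unobserved findings is $\mathrm{miss}(o)$. It is *complete* if this set is empty, and $X$ denotes the set of complete observations.

**Definition** The *diagnoses* of $P(h,u_1,\dots,u_n)$ are the distributions $P(h\mid o)$, for all observations $o$. The *ambiguity* of $P$ is the dimension of the set of distributions having the same diagnoses. If $P$ is the only such distribution, then $P$ is *rigid*.

For example, suppose a guard must tell visitors from workers by their time of arrival. The probability of a visitor is $1/4$ in the morning, $1/2$ at noon, $3/4$ in the evening, and $1/2$ when the time is unknown. Every distribution $(t,1-2t,t)$ of arrival times fits these diagnoses, so the ambiguity is 1. Had there been only morning and evening arrivals, the diagnoses would have forced $(1/2,1/2)$.

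The equations $P(k,o)=P(k\mid o)P(o)$ are linear in $P$ once the diagnoses are given. Thus a rigid distribution is recovered by solving a linear system. We shall use the following form of this system. For $I\subseteq N$ and a function $\lambda$ on $X$, put
$$(E^I_k\lambda)(x)=\mathbb E_P[\lambda\mid h=k,\ x_{N\setminus I}].$$
A distribution $P'$ has the diagnoses of $P$ on complete observations iff $P'(k,x)=\lambda(x)P(k,x)$ for some $\lambda$. In that case $P'(k,o)=\mathbb E_P[\lambda\mid k,o]\,P(k,o)$. Hence the diagnoses agree on all observations with missing set $I$ iff
$$E^I_k\lambda=E^I_1\lambda\qquad(k=2,\dots,m).\tag{1}$$
Let $K(S)$ be the space of functions that satisfy Equation 1 for every $I\subseteq S$. It contains the constants. The ambiguity of $P$ is $\dim K(N)-1$, and $P$ is rigid iff this number is zero.

## 3 RIGIDITY AND THE TWO TYPES OF NETWORKS

We recall the definitions of Geiger and Heckerman (1993a). A finding is *irrelevant* to $h$ if it is independent of $h$ given every subset of the other findings. It is *unrelated* to $h$ if the variables split into two independent sets, one containing the finding and the other containing $h$. A relevant finding is always related (their Theorem 2).

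A similarity network is based on sets of hypotheses $A_j$ that form a connected hypergraph covering all hypotheses. Its $j$th local network represents the *local distribution* $P(h,V_j\mid h\in A_j)$. The set $V_j$ consists of the findings that, given $h\in A_j$, are related to $h$ (type 1) or relevant to $h$ (type 2). For a strictly positive distribution, either type determines the diagnoses (their Theorem 3).

In the guard's example, suppose the weather changes the parameter $t$ and none of the diagnoses. Then the weather is related to $h$, but irrelevant to it. The next theorem shows that a failure of rigidity is the only source of such variables.

**Theorem 1** *Let every finding of $P(h,V)$ be relevant to $h$. If $P$ is rigid, then in every extension $Q(h,V,W)$ of $P$ by findings irrelevant to $h$, the set $W$ is independent of $(h,V)$. If $P$ is not rigid, then it has an extension by one binary finding that is irrelevant to $h$ but related to it.*

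**Proof:** Let $\mathbf w$ be a value of $W$ and $o$ an observation on $V$. Dropping the irrelevant findings one at a time gives $Q(h\mid o,\mathbf w)=P(h\mid o)$. So $Q(h,V\mid\mathbf w)$ has the diagnoses of $P$, and it equals $P$ if $P$ is rigid.

Conversely, let $P'\ne P$ have the diagnoses of $P$. For small $\varepsilon>0$, put
$$Q(\cdot,w=1)=\varepsilon P',\qquad Q(\cdot,w=2)=P-\varepsilon P'.$$
For each $o$ and each value of $w$, the vector $(Q(k,o,w))_k$ is proportional to $(P(k,o))_k$. Hence $w$ is irrelevant to $h$. Suppose a split into independent sets separated $w$ from $h$. Every finding of $V$ is related to $h$ under $P$, so all of $V$ would lie on the side of $h$. Then $w$ would be independent of $(h,V)$, which gives $P'=P$. □

**Theorem 2** *Suppose that all local distributions of a type 2 similarity network of $P$ are rigid, and let $V=\bigcup_jV_j$. Then the network is also of type 1, and the diagnoses of $P$ determine $P(h,V)$.*

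**Proof:** Let $P'$ have the diagnoses of $P$. The two distributions have the same diagnoses given $h\in A_j$, and therefore the same relevant set $V_j$. By rigidity they have the same local distribution. By the first paragraph of the preceding proof, under both distributions the findings outside $V_j$ are independent of $(h,V_j)$ given $h\in A_j$. Thus $V_j$ is also the set of related findings.

The ratio $P'(k,x_V)/P(k,x_V)$ does not depend on $k$. Taking $k\in A_j$ and using the independence just shown, we see that it does not depend on $x_{V_j}$. This holds for every $j$, so the ratio is constant and equals 1. □

In particular, such a network determines $P(h,V)$. This is the restricted inferential completeness that Geiger and Heckerman conjectured for type 2 networks, obtained here under positivity and rigidity.

It remains to find which local distributions are rigid. From now on, $P$ is one local distribution and $m$ is its number of hypotheses.

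## 4 SPARSE LOCAL NETWORKS

With $q$-valued findings, the diagnoses supply $(m-1)(q+1)^n$ equations for $mq^n-1$ unknowns. The ratio of these numbers grows exponentially in $n$. We now show that in a sparse network the equations nevertheless leave exponentially many dimensions free.

Let $G$ be an undirected graph on $N$ with respect to which every $P(\cdot\mid h=k)$ is Markov. For a Bayesian network, one may take the moral graph with $h$ deleted. The neighbors of a finding are then the findings in its Markov blanket. Let $\partial I$ be the set of vertices outside $I$ that have a neighbor in $I$. Let $c(I)$ be the number of connected components of the subgraph induced by $I$, with $c(\emptyset)=0$. Define
$$Z(S)=\sum_{I\subseteq S}\frac{(1-m)^{c(I)}}{q_I}.$$
This is a weighted form of the subgraph component polynomial of Tittmann et al. (2011).

**Theorem 3** *If $Z(S)>0$ for every $S\subseteq N$, then the ambiguity of $P$ is at least $q_NZ(N)-1$.*

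The last step of the proof is the induction of Shearer (1985). Sattath et al. (2016) applied it to dimensions of subspaces, following the quantum local lemma of Ambainis et al. (2012). What makes it applicable here is that conditional expectations under *different* hypotheses commute.

**Proof:** The operator $E^I_k$ averages over $x_I$, with weights that depend on the other coordinates only through $x_{\partial I}$. Let $I$ and $J$ be disjoint, with no edge between them. Neither average changes a coordinate on which the weights of the other depend. Therefore, for all $k$ and $l$,
$$E^I_kE^J_l=E^J_lE^I_k,\qquad E^I_kE^J_k=E^{I\cup J}_k,\tag{2}$$
where the second identity uses the Markov property. If $\lambda$ satisfies Equation 1 for $I$ and for $J$, then
$$E^{I\cup J}_k\lambda=E^I_kE^J_1\lambda=E^J_1E^I_k\lambda=E^{I\cup J}_1\lambda.$$
So it suffices to impose Equation 1 on connected sets.

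Fix $v\in S$. In the rest of the proof, $I$ ranges over the connected subsets of $S$ that contain $v$, and $S_I=S\setminus(I\cup\partial I)$. The space $K(S)$ is the common kernel, within $K(S-v)$, of the maps $E^I_k-E^I_1$ for $k\ge2$.

We bound the rank of each map. Let $\lambda\in K(S-v)\subseteq K(S_I)$. By Equation 2, the function $(E^I_k-E^I_1)\lambda$ again lies in $K(S_I)$. It also does not depend on $x_I$. The equations defining $K(S_I)$ act separately and identically for each of the $q_I$ values of $x_I$. Hence the members of $K(S_I)$ that do not depend on $x_I$ form a space of dimension $\dim K(S_I)/q_I$. Writing $\kappa(S)=\dim K(S)$, we obtain
$$\kappa(S)\ \ge\ \kappa(S-v)-(m-1)\sum_I\frac{\kappa(S_I)}{q_I}.\tag{3}$$
Grouping the terms of $Z(S)$ by the component that contains $v$ gives
$$Z(S)=Z(S-v)-(m-1)\sum_I\frac{Z(S_I)}{q_I}.\tag{4}$$

We show by induction on $|S|$ that $\kappa/Z$ is nondecreasing under inclusion. Let $\beta=\kappa(S-v)/Z(S-v)$. By induction, $\kappa(S_I)\le\beta Z(S_I)$. Equations 3 and 4 then give $\kappa(S)\ge\beta Z(S)$, as required. Since $\kappa(\emptyset)/Z(\emptyset)=q_N$, the theorem follows. □

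For a naive Bayes model with all $q_i\ge m$, the bound is $\prod_i(q_i-m+1)-1$. Every graph of bounded degree behaves in nearly the same way.

**Theorem 4 (sparse networks are never rigid)** *Let $G$ have maximum degree at most $d$, where $d\ge1$. If $q_i\ge e\,m(d+1)$ for all $i$, then the ambiguity of $P$ is at least*
$$\prod_{i\in N}\bigl(q_i-e(m-1)\bigr)-1 .$$

**Proof:** For $B\subseteq S$, define $W(S,B)$ as we defined $Z(S)$, but counting only the components of $I$ that avoid $B$. Thus $W(S,\emptyset)=Z(S)$. Separating the terms according to whether they contain $v\in S$, or $b\in B$, gives
$$Z(S)=Z(S-v)-\frac{m-1}{q_v}\,W(S-v,\ S\cap\partial v),$$
$$W(S,B)=W(S-b,\ B-b)+\frac1{q_b}\,W\bigl(S-b,\ (B-b)\cup(S\cap\partial b)\bigr).$$
Let $y=1+1/d$, so that $y^d<e$. We prove by induction on $|S|$ that, for all $v\in S$ and $B\subseteq S$,
$$Z(S)\ge\Bigl(1-\frac{e(m-1)}{q_v}\Bigr)Z(S-v)>0,\qquad |W(S,B)|\le y^{|B|}Z(S).$$
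The induction starts from $Z(\emptyset)=1$. The first inequality follows from the first identity and the bound on $W(S-v,\cdot)$. The second is trivial for $B=\emptyset$. Otherwise, take $b\in B$ and put $p=e/q_b$. Then
$$|W(S,B)|\le y^{|B|-1}(1+p)Z(S-b)\le y^{|B|-1}\frac{1+p}{1-(m-1)p}\,Z(S).$$
The last fraction is at most $y$, because $p(md+m-1)\le1$. This completes the induction. Multiplying the first inequality along a chain from $\emptyset$ to $N$, and applying Theorem 3, gives the result. □

For example, consider two hypotheses and a chain of findings with 17 values each. The ambiguity is at least $14^n-1$, whatever the probabilities are. By Theorem 1, no length of such a chain of relevant findings can ensure that a further irrelevant finding is unrelated.

## 5 DENSE LOCAL NETWORKS

We first treat complete networks, which place no restriction on $P$. We also allow the diagnoses to be known only for some observations. Let $\Delta$ be a family of subsets of $N$ that is closed under taking subsets, and call $o$ *allowed* if $\mathrm{miss}(o)\in\Delta$. For $j\in N$, put
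$$\Delta\setminus j=\{I\in\Delta:j\notin I\},\qquad\Delta/j=\{I\subseteq N-j:I\cup\{j\}\in\Delta\}.$$
Define $\delta(N,\Delta)=0$ if $\Delta$ has no members. Otherwise, define
$$\delta(N,\Delta)=\min\Bigl\{mq_N-1,\ \min_{j\in N}\bigl[q_j\,\delta(N-j,\Delta\setminus j)+\delta(N-j,\Delta/j)\bigr]\Bigr\}.\tag{5}$$

**Theorem 5 (complete networks)** *Let $\Delta$ have at least one member.*

*(a) For almost every $P$, the distributions with the same diagnoses on the allowed observations form a set of dimension $mq_N-1-\delta(N,\Delta)$. For no $P$ is this dimension smaller.*

*(b) There is a unique set $T\subseteq N$, the core, with the following property for almost every $P$. For complete observations $x$ and $x'$, these diagnoses determine $P(x)/P(x')$ iff $x$ and $x'$ agree outside $T$.*

The proof needs some notation and two lemmas. Let $\Omega_S$ be the set of observations on the findings in $S$. For $o\in\Omega_N$, let $v_o\in\mathbb R^X$ be the indicator of the complete observations that extend $o$. It is the tensor product of the corresponding vectors for the single findings. For $F\subseteq\Omega_N$, let $r(F)$ be the rank of $\{v_o:o\in F\}$. A *basis* of $F$ is a subset whose vectors form a basis of their span.

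Regard $P$ as a table in $\mathbb R^m\otimes\mathbb R^X$, ignoring normalization. For any table $Y$, let $Y[o]\in\mathbb R^m$ be its contraction with $v_o$, so that $P[o]=(P(k,o))_k$. Put
$$U_F=\mathbb R^m\otimes\mathrm{span}\{v_o:o\in F\},\qquad C_o=U_{\{o\}}\cap P^\perp,\qquad\rho(F)=\dim\sum_{o\in F}C_o .$$
A table $Y$ is orthogonal to $C_o$ iff $Y[o]=\lambda_o(Y)P[o]$ for some scalar $\lambda_o(Y)$. We call $Y$ a *solution on $F$* if this holds for all $o\in F$. The distributions with the diagnoses of $P$ on $F$ thus form a set of dimension $mq_N-1-\rho(F)$.

The space $C_o$ is spanned by vectors whose entries are integer linear forms in $P$. So $\rho(F)$ takes its largest value whenever the entries of $P$ are algebraically independent over $\mathbb Q$. Almost every distribution is a multiple of such a table. Until Theorem 5 is proved, we take $P$ to be one. The same notation applies to subsets of any $\Omega_S$.

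Three facts follow directly.

- The function $\rho$ is monotone and subadditive.
- Appending a fixed observation of other findings to all members of $F$ does not change $\rho(F)$. Indeed, contracting $P$ with that observation again gives algebraically independent entries.
- For nonempty $F$, we have $\rho(F)\le m\,r(F)-1$. Call $F$ *tight* if equality holds. Then $\sum_{o\in F} C_o=U_F\cap P^\perp$, so $\lambda_o(Y)$ is constant on $F$ for every solution $Y$.

The *classes* of $F$ are obtained by identifying $o$ and $o'$ when $\lambda_o(Y)=\lambda_{o'}(Y)$ for every solution $Y$ on $F$. By considering $P+\varepsilon Y$, we see that this happens iff the diagnoses on $F$ determine $P(o)/P(o')$.

The first lemma is a form of the theorem of Lovász (1977) on generic hyperplane sections; see also Raz and Wigderson (2019). Lovász and Yemini (1982) applied that theorem to the rigidity of plane frameworks. We include a proof that identifies the optimal partition with the classes.

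**Lemma 1** *If $F_1,\dots,F_s$ are the classes of $F$, then $\rho(F)=\sum_i(m\,r(F_i)-1)$, and every class is tight.*

**Proof:** Put $C_i=U_{F_i}\cap P^\perp$. A solution $Y$ has a common scalar $\lambda_i$ on $F_i$, so $Y-\lambda_iP$ is orthogonal to $U_{F_i}$. Hence every solution is orthogonal to every $C_i$, and $\sum_iC_i=\sum_{o\in F}C_o$. We show that the sum of the $C_i$ is direct.

Consider the space of tuples $(y_i)$ with $y_i\in C_i$ and $\sum y_i=0$. It has a basis whose entries are rational functions of $P$ over $\mathbb Q$. Differentiate a tuple of this basis with respect to the entry $P_\alpha$. Since $U_{F_i}$ does not depend on $P$, we get
$$y_i'\in U_{F_i},\qquad\sum_iy_i'=0,\qquad\langle y_i',P\rangle=-(y_i)_\alpha .$$
For a solution $Y$, it follows that
$$0=\sum_i\langle y_i',Y\rangle=-\sum_i\lambda_i(y_i)_\alpha .$$
This holds for every $\alpha$. So the space of tuples is closed under $(y_i)\mapsto(\lambda_iy_i)$.

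Choose $Y$ with all $\lambda_i$ distinct. This is possible because a real vector space is not a finite union of proper subspaces. Then $\sum_i\lambda_i^ty_i=0$ for all $t\ge0$, and the Vandermonde determinant gives $y_i=0$. This proves the formula. Subadditivity then forces every class to be tight. □

The second lemma reduces a condition on all sets of observations to one inequality for each set of findings. Its proof uses the shifting method of extremal set theory (Frankl, 1987).

**Lemma 2** *Let $w_J\ge0$ be given for the nonempty subsets $J$ of $M$, with $w_J\ge w_{J'}$ whenever $J\subseteq J'$. Suppose that*
$$\sum_{\emptyset\ne J\subseteq S}w_J\,q_{S\setminus J}\le q_S-1\qquad\text{for all }S\subseteq M.\tag{6}$$
*Then every nonempty $\Phi\subseteq\Omega_M$ has a basis $B$, containing all its complete members, such that*
$$\sum_{\phi\in\Phi\setminus B}w_{\mathrm{miss}(\phi)}\le|B|-1 .$$

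**Proof:** Give $\phi$ the weight $w_{\mathrm{miss}(\phi)}$, with $w_\emptyset=\infty$. Choose $B$ greedily, in order of nonincreasing weight. It contains all complete members, since their vectors are independent. Let $\Gamma_\theta$ be the set of observations of weight greater than $\theta$, and let $\nu(F)=|F|-r(F)$. The greedy choice omits $\nu(\Phi\cap\Gamma_\theta)$ members of $\Phi\cap\Gamma_\theta$. So we must show that
$$\psi(\Phi):=\int_0^\infty\nu(\Phi\cap\Gamma_\theta)\,d\theta-r(\Phi)\le-1 .$$
The function $\psi$ is supermodular, because $r$ is submodular. It is also invariant under permutations of the values of any finding.

Order the symbols of each finding as $1<\dots<q_i<*$, and order the observations coordinatewise. Each $\Gamma_\theta$ is a down-set. Fix a finding $i$, and let $\Phi_c\subseteq\Omega_{M-i}$ be the layer of $\Phi$ having symbol $c$ at $i$. For $a<b$, the shift $\sigma$ replaces the layers $(\Phi_a,\Phi_b)$ by $(\Phi_a\cup\Phi_b,\ \Phi_a\cap\Phi_b)$.

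A shift does not increase $r$. To see this, note that the only relation among the vectors of one finding is $v_*=v_1+\dots+v_{q_i}$. Therefore, for any subspaces $A_c$,
$$\dim\sum_cv_c\otimes A_c=\sum_c\dim A_c-\dim\bigcap_cA_c .$$
Take $A_c$ to be the span of layer $c$. Replacing $(A_a,A_b)$ by $(A_a+A_b,\ A_a\cap A_b)$ leaves the right side unchanged, and the new subspaces contain the vectors of the shifted layers.

A shift also preserves cardinality, and $\sigma(\Phi\cap\Gamma_\theta)\subseteq\sigma(\Phi)\cap\Gamma_\theta$. Since $\nu$ is monotone, we conclude that $\psi(\sigma\Phi)\ge\psi(\Phi)$.

Among the nonempty sets that maximize $\psi$, take $\Phi$ of largest cardinality. After finitely many shifts it is a down-set, and so contains $(1,\dots,1)$. If a permutation $\pi$ of values satisfies $\pi\Phi\cap\Phi\ne\emptyset$, then supermodularity makes $\pi\Phi\cup\Phi$ a maximizer. Hence $\pi\Phi=\Phi$.

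Let $S$ be the set of findings at which some member of $\Phi$ differs from 1. For $i\in S$, the set $\Phi$ contains the observation with 2 at $i$ and 1 elsewhere. So $\Phi$ is invariant under the transposition $(1\,2)$ at $i$, and under all permutations at $i$ that fix 1. These generate all permutations of the values of $u_i$. Consequently, $\Phi$ contains all $q_S$ complete observations that equal 1 outside $S$. They form the basis $B$. The remaining members have total weight at most the left side of Equation 6, so $\psi(\Phi)\le-1$. □

**Proof of Theorem 5:** Call $S\subseteq N$ *solid* if the allowed observations in $\Omega_S$ form a tight set, that is, if they have $\rho=mq_S-1$. The empty set is solid. Let $T$ be a maximal solid set, and let $M=N\setminus T$. We show that each class of allowed observations is constant on $M$.

For $J,S\subseteq M$, put
$$d_J=\rho\bigl(\{o\in\Omega_T:\mathrm{miss}(o)\cup J\in\Delta\}\bigr),\qquad L(S)=\sum_{\emptyset\ne J\subseteq S}d_J\,q_{S\setminus J}.$$
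The numbers $d_J$ are nonincreasing in $J$, and $d_\emptyset=mq_T-1$.

Suppose that $\tau>0$ and that the weights $\tau d_J$ satisfy Equation 6 on all subsets of some $S\subseteq M$. Let $F$ be a nonempty set of allowed observations in $\Omega_{T\cup S}$. For $\phi\in\Omega_S$, put $F_\phi=\{o\in\Omega_T:(o,\phi)\in F\}$. Let $\Phi=\{\phi:F_\phi\neq\emptyset\}$, and take its basis $B$ from Lemma 2. Independence of $B$ gives $r(F)\ge\sum_{\phi\in B}r(F_\phi)$. Also, $\rho(F_\phi)\le d_{\mathrm{miss}(\phi)}$. Thus
$$m\,r(F)-1\ \ge\ \sum_{\phi\in B}\rho(F_\phi)+|B|-1,\qquad |B|-1\ \ge\ \tau\sum_{\phi\in\Phi\setminus B}\rho(F_\phi).\tag{7}$$

We use these inequalities twice. First, we claim that $L(S)<q_S-1$ for every nonempty $S\subseteq M$. Otherwise, choose $S$ to maximize $L(S)/(q_S-1)$, and put $\tau=(q_S-1)/L(S)\le1$. Equation 7 applies. Since $B$ contains every complete member of $\Phi$, it yields
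$$m\,r(F)-1\ge\sum_{\phi\text{ complete}}\rho(F_\phi)+\tau\sum_{\phi\text{ incomplete}}\rho(F_\phi).$$
Sum this over the classes $F$ of the allowed observations in $\Omega_{T\cup S}$. By Lemma 1 and subadditivity, these observations have
$$\rho\ \ge\ q_Sd_\emptyset+\tau L(S)=mq_{T\cup S}-1 .$$
So $T\cup S$ is solid, contrary to the choice of $T$. This proves the claim.

By the claim, Equation 7 applies with $S=M$ and some $\tau>1$. Let $F$ be a class of the allowed observations in $\Omega_N$. It is tight, so $m\,r(F)-1\le\sum_{\phi\in\Phi}\rho(F_\phi)$. Hence
$$|B|-1\le\sum_{\phi\in\Phi\setminus B}\rho(F_\phi)\le\frac{|B|-1}{\tau},$$
and $|B|=1$. Distinct observations have nonproportional vectors, so $|\Phi|=1$. Thus $F$ is constant on $M$.

Conversely, the allowed observations with a fixed complete value on $M$ form a tight set, and therefore lie in one class. This proves (b), and the property stated there determines $T$.

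For (a), we check that the value of $\rho$ on the allowed observations obeys Equation 5. It is at most $mq_N-1$. Splitting the observations into $q_j+1$ layers by their symbol at $j$ shows that it is at most each of the other terms. If $T=N$, it equals the first term. Otherwise, take $j\in M$. Every class lies within one layer, so by Lemma 1 and subadditivity, $\rho$ is at least the sum of its values on the layers. This sum is the term for $j$. □

When all observations are allowed, Equation 5 unfolds to
$$\delta=\min_{S\subseteq N}\ (mq_S-1)\prod_{i\notin S}(q_i+1).\tag{8}$$
Even here, counting equations is not enough. With $m=2$ and domain sizes $2,2,9$, there are 90 equations for 71 unknowns, yet $\delta=70$.

For the complete graph, $q_SZ(S)=mq_S-(m-1)\prod_{i\in S}(q_i+1)$. If all these integers are positive, then $S=\emptyset$ attains the minimum in Equation 8. So for complete graphs, Theorem 3 holds with equality for almost every $P$ whenever it applies.

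Now let all findings have $q$ values, and let $\Delta$ be invariant under a transitive group of permutations of $N$. The core is unique, so it is either $N$ or empty. In the latter case all classes are singletons. Thus $\delta$ is the smaller of $mq^n-1$ and $m-1$ times the number of allowed observations. Two cases are worth recording.

- With all observations allowed, almost every $P$ is rigid iff $n\ge n_0$, where
$$n_0=\min\{n\ge1:(m-1)(q+1)^n\ge mq^n-1\}.$$
For $1\le n<n_0$, no $P$ is rigid. We have $n_0\le\lceil q/(m-1)\rceil$ by Bernoulli's inequality, and $n_0\sim q\ln\frac m{m-1}$ as $q$ grows with $m$ fixed.
- For $n\ge2$, the diagnoses with at most one missing finding determine almost every $P$ iff $(m-1)n\ge q$.

Finally, we show that one dense spot makes a whole connected network rigid.

**Theorem 6 (rigidity spreads)** *Consider a Bayesian network structure in which $h$ is a parent of every finding, every finding has $q$ values, and the findings induce a connected graph. Suppose that some $n_0$ findings are pairwise adjacent or have a common child. Then almost every choice of the conditional probability tables gives a rigid distribution.*

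**Proof:** Let $S$ be the set of these $n_0$ findings. Consider the following finitely many conditions.

1. For each value $z$ of the findings outside $S$, the distribution $P(h,x_S\mid z)$ is rigid.
2. For each ordered pair $i,j$ of adjacent findings and each value $z$ of the other findings, the vectors
$$P(u_j\mid h=1,u_i=a,z)-P(u_j\mid h=2,u_i=a,z),\qquad a=1,\dots,q,$$
span the space of vectors with coordinate sum zero.

Each condition says that a matrix, with entries rational in the parameters, has the largest rank it can have. It therefore holds almost everywhere if it holds for one choice of parameters, and we may choose separately for each condition.

On a set of pairwise adjacent findings together with $h$, we can realize any distribution while keeping all other tables uniform. If $S$ has a common child $u_c$, we instead keep all tables but that of $u_c$ uniform, and let $P(u_c=z_c\mid h,x_S)$ be a small multiple of any desired table. In either case, Theorem 5 provides a choice that satisfies condition 1. For condition 2, realize a distribution of $(h,u_i,u_j)$ in which $u_j$ given $u_i=a$ is uniform under $h=2$, and is an equal mixture of the uniform distribution and the point mass at $a$ under $h=1$.

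Assume now that all the conditions hold, and let $\lambda\in K(N)$. By condition 1, $\lambda$ does not depend on $x_S$. Suppose it does not depend on $x_i$, and $j$ is adjacent to $i$. For each $z$, Equation 1 with $I=\{j\}$ makes $\lambda$, as a function of $x_j$, orthogonal to all the vectors in condition 2. So $\lambda$ does not depend on $x_j$. By connectedness, $\lambda$ is constant. □

For $m=2$ and $q=17$, we have $n_0=13$. The chain of Section 4 has ambiguity at least $14^n-1$. Linking just 13 of its findings to one another reduces the ambiguity to zero for almost all parameters, however long the chain is.

More generally, let $d^*$ be the least maximum degree of a graph $G$ that carries a rigid distribution with $m$ hypotheses and at least one finding, all findings having $q$ values. Theorem 4, together with the naive Bayes bound for degree zero, gives the lower bound below. The complete graph on $n_0$ findings gives the upper bound:
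$$\frac q{em}-1<d^*<\frac q{m-1}.$$

## 6 OPEN PROBLEMS

Our bounds on $d^*$ differ by a constant factor, and they do not decide every individual graph. We conjecture that, when its hypothesis holds, Theorem 3 is an equality for almost every distribution that is Markov with respect to $G$. Stars are a natural test. For $m=2$, Theorem 3 excludes rigidity until the number of leaves is about $\frac12q\ln q$, and we have not proved that larger stars are rigid. It would also be useful to know how errors in the diagnoses affect the recovered distribution.
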